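# The two-edge connected spanning subgraph polytope of a 3-edge connected graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahjoub proved that the trivial and cut constraints describe the two-edge connected spanning subgraph polytope of a series-parallel graph, and raised the question of which other graphs have this property. We show that a 3-edge connected graph has it if and only if it contains no $K_4$-configuration, a special arrangement of a $K_4$ minor. This implies the series-parallel theorem, and it fails for 2-edge connected graphs. We deduce that, among 4-edge connected graphs and among planar 3-edge connected graphs, only the series-parallel ones have the property. On the other hand, every graph is an induced subgraph of a 3-connected graph with the property, and recognizing the property is coNP-complete even for simple 3-connected split graphs.

*Keywords:* Two-edge connected graphs; Polyhedra; Cut constraints; Series-parallel graphs; Computational complexity

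## 1. Introduction and notation

Let $G=(V,E)$ be a finite undirected graph without loops, in which parallel edges are allowed. For $S\subseteq V$, let $\delta(S)$ be the set of edges between $S$ and $V-S$. Let $\mathrm{TECP}(G)$ be the convex hull of the incidence vectors of the 2-edge connected spanning subgraphs of $G$. It is contained in the polytope $P(G)$ given by the *trivial* and *cut constraints*

$$0\le x(e)\le 1\qquad\text{for } e\in E, \tag{1.1}$$

$$x(\delta(S))\ge 2\qquad\text{for } \emptyset\ne S\subsetneq V. \tag{1.2}$$

The graph is called *perfectly 2-edge connected*, or here simply *perfect*, if $P(G)=\mathrm{TECP}(G)$. In a perfect graph, a minimum weight 2-edge connected spanning subgraph can be found in polynomial time by the ellipsoid method [9].

Mahjoub [10] proved that series-parallel graphs, that is, graphs containing no subdivision of $K_4$, are perfect. He left open the characterization of all perfect graphs. His theorem was extended, within series-parallel graphs, to the Steiner problem by Baïou and Mahjoub [1] and to higher connectivity by Didi Biha and Mahjoub [4]. Chen, Ding and Zang [3] showed that series-parallel graphs are exactly those for which the suitably scaled system is box-totally dual integral. Further perfect graphs and sufficient conditions were given in [5,11]. Vandenbussche and Nemhauser [13] treated the variant in which edges may be used several times.

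The closest earlier result is due to Fonlupt and Mahjoub [8]. They characterized perfect graphs by means of reduction operations and an infinite family of obstructions, each consisting of an odd cycle of arbitrary length and a forest.

In this paper we consider 3-edge connected graphs, which are the graphs whose polytope is full dimensional [10]. In Section 2 we prove that for these graphs the single obstruction $K_4$ suffices: $G$ is perfect if and only if it has no $K_4$-configuration. Thus the hypothesis of Mahjoub's theorem is weakened to one that is also necessary. The proof relies on the theorem of Fonlupt and Mahjoub and on a theorem of Dirac [7].

In Section 3 we determine explicitly the perfect graphs that are 4-edge connected, or planar and 3-edge connected, or cubic and 3-connected. We then construct 3-connected perfect graphs with arbitrary induced subgraphs, and show that recognizing perfect graphs is coNP-complete for simple 3-connected split graphs.

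We close this section with some terminology. A *cycle* has at least three nodes, and a *forest* has neither cycles nor parallel edges. Node connectivity refers to the underlying simple graph, while degrees count parallel edges. We write $G(S)$ for the subgraph induced by $S$ and $\gamma(S)$ for its edge set. A cut $\delta(S)$ *splits* a node set that meets both $S$ and $V-S$. It is *trivial* if $S$ or $V-S$ is a single node, and *tight* for $x$ if $x(\delta(S))=2$.

A set $Z\subseteq V$ is *solid* if $|Z|=1$ or $G(Z)$ is 2-edge connected. The graph $G/Z$ is obtained by shrinking $Z$ to one node and deleting $\gamma(Z)$. A *reduction* of $G$ is a graph obtained by successively shrinking solid sets. Reductions preserve 3-edge connectivity.

An *ear* of $Z$ is a path of $G-Z$, possibly a single node, whose ends are joined to $Z$ by two distinct edges. Adding an ear to a solid set gives a solid set. A connected subgraph of $G-Z$ with two edges to $Z$ contains an ear.

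Two nodes form a *heavy pair* if they have at least four common neighbors of degree three. We often use the fact that, in a graph of minimum degree at least three,

$$|\delta(Y)|\ge |Y|+2\qquad\text{whenever } G(Y)\text{ is a tree}. \tag{1.3}$$

## 2. The polytope TECP(G) of a 3-edge connected graph

As noted in [10], giving the value $\frac12$ to a triangle of $K_4$ and the value 1 to the other edges yields an extreme point of $P(K_4)$. The following definition describes how this point can occur in a larger graph.

A *$K_4$-configuration* of $G$ consists of a 2-edge connected spanning subgraph $H$ and a partition of $V$ into classes $V_0,V_1,V_2,V_3$ such that

1. $H$ has exactly one edge between any two classes;
2. $V_1,V_2,V_3$ are solid in $H$.

The graph $H(V_0)$ is connected, since each of its components meets two of the three edges of $H$ leaving $V_0$. The *point* of the configuration has value $\frac12$ on the three edges of $H$ between $V_1,V_2,V_3$, value 1 on the other edges of $H$, and value 0 elsewhere.

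**Lemma 2.1.** *The point of a $K_4$-configuration is an extreme point of $P(G)$.*

**Proof.** A cut splitting $V_1$, $V_2$ or $V_3$ contains two edges of value 1. So does a cut with no fractional edge. Any other cut contains two fractional edges and separates some $V_i$ from some $V_j$, where $i,j\ge1$. It then contains an edge of value 1 on a path from $V_i$ to $V_j$ through $V_0$. Hence the point lies in $P(G)$. The tight cuts $\delta(V_1),\delta(V_2),\delta(V_3)$ determine its fractional entries. □

**Theorem 2.2.** *Let $G$ be 3-edge connected. Then $\mathrm{TECP}(G)=P(G)$ if and only if $G$ has no $K_4$-configuration.*

The theorem of [10] is a special case. Tripling the edges of a connected series-parallel graph $G$ gives a 3-edge connected graph with no $K_4$ minor, hence with no $K_4$-configuration, and $P(G)$ is a face of its polytope.

The connectivity assumption cannot be dropped. Join a new node to every node of a graph $L$ by a path of length two. The new edges are forced to have value 1, and (1.1)–(1.2) reduce to

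$$0\le x\le 1,\qquad x(\delta_L(v))\ge1\quad\text{for all nodes } v \text{ of } L. \tag{2.1}$$

If $L$ is a 5-cycle, the only fractional extreme point has five fractional entries. The graph is then not perfect, and by Lemma 2.1 it has no $K_4$-configuration.

### 2.1. Reductions and heavy pairs

We use the following two known results.

**Theorem 2.3** (Fonlupt and Mahjoub [8]). *If $G$ is not perfect, then $P(G)$ has an extreme point $x$ with the following property. Delete the edges of value 0, and repeatedly contract either a 2-edge connected subgraph whose edges have value 1, or an edge incident with a node of degree two. This can be done so that the remaining edges form an odd cycle, on which $x=\frac12$, and a forest, on which $x=1$, whose leaves are the nodes of the cycle.*

**Theorem 2.4** (Dirac [7]). *A simple 3-connected graph without two node-disjoint cycles is a wheel, $K_5$, $K_5$ minus an edge, or $K_{3,n}$ with $n\ge3$, possibly with edges added inside a side of size three.*

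**Lemma 2.5.** *Let $Z$ be solid. If $G$ is perfect, then so is $G/Z$. If $G/Z$ has a $K_4$-configuration, then so has $G$.*

**Proof.** The polytope $P(G/Z)$ is a copy of the face of $P(G)$ on which $x=1$ on $\gamma(Z)$. Given a configuration of $G/Z$, replace the shrunk node by $Z$ in its class and add $\gamma(Z)$ to $H$. □

Case (i) of the next lemma is the composition along 3-edge cuts of Barahona and Mahjoub [2].

**Lemma 2.6.** *Let $G$ be 3-edge connected, and let $X,Y$ be nonempty sets with $X\cup Y=V$. Suppose that*

(i) *$X\cap Y=\emptyset$ and $|\delta(X)|=3$; or*

(ii) *$X\cap Y=\{v\}$, $|X|,|Y|\ge2$, and at most one edge joins $X-v$ to $Y-v$.*

*Then $X$ and $Y$ are solid, and $G$ is perfect if and only if $G/X$ and $G/Y$ are perfect.*

**Proof.** In case (i), a partition of $X$ into $X_1,X_2$ with at most one edge between them would give $6\le|\delta(X_1)|+|\delta(X_2)|\le5$. In case (ii), each nonempty $S\subseteq X-v$ has at most one edge to $V-X$, hence at least two to $X-S$. So $X$ is solid, and likewise $Y$. Necessity follows from Lemma 2.5.

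Suppose that $G/X$ and $G/Y$ are perfect, and let $x\in P(G)$. The restrictions of $x$ to these graphs are convex combinations of 2-edge connected spanning subgraphs. On the edges common to the two graphs, the possible traces of such subgraphs are among $110,101,011,111$ in case (i). In case (ii) there is at most one common edge. In both cases the traces are affinely independent, so each has the same total weight in the two combinations. Thus $x$ is a convex combination of unions $H$ of two such subgraphs with equal traces.

It remains to check that each $H$ is 2-edge connected. A cut that does not split both $X$ and $Y$ is a cut of $G/X$ or $G/Y$. Let $\delta(S)$ split both. In case (i), $H(X)$ and $H(Y)$ are connected, since each of their components meets two edges of $\delta(X)$. Each therefore contributes an edge to $\delta(S)$. In case (ii), taking $v\notin S$, we have

$$|\delta_H(S)|\ge|\delta_H(S\cap X)|+|\delta_H(S\cap Y)|-2\ge2. \qquad\square$$

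**Lemma 2.7.** *Let $G$ be 3-connected, with no two node-disjoint cycles and no $K_4$-configuration. Then $G=K_{3,3}$, or some three nodes of $G$ have at least four common neighbors of degree three.*

**Proof.** A spanning subdivision of $K_4$ in which one triangle is not subdivided gives a $K_4$-configuration. Every wheel contains such a subdivision: take the triangle formed by the center and two consecutive rim nodes, the rest of the rim, and one more spoke. So does $K_{3,3}+a_1a_2$, where the sides are $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$: take the triangle $a_1a_2b_1$ and the paths $a_3b_1$, $a_3b_2a_1$, $a_3b_3a_2$.

Both $K_5$ and $K_5$ minus an edge contain a spanning wheel. By Theorem 2.4, the underlying simple graph of $G$ is therefore $K_{3,n}$, with sides $A$ and $B$, $|A|=3$, and possibly edges inside $A$.

If $n=3$, there is no edge inside $A$. There are no parallel edges either, since shrinking their ends would give a spanning wheel. So $G=K_{3,3}$.

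Let $n\ge4$, and suppose that at most three nodes of $B$ have degree three. Keep three nodes of $B$, including those. Shrink each other node of $B$ into a node of $A$ to which it has parallel edges. This reduction has $K_{3,3}$ plus an edge inside $A$ as a spanning subgraph, contrary to Lemma 2.5. □

The next two lemmas enlarge a set while keeping a cycle outside it. This idea comes from the theory of non-separating cycles, which goes back to Tutte [12].

**Lemma 2.8.** *Let $G$ be 3-connected and $Z\subseteq V$. Suppose that $R=G-Z$ contains a cycle and that every ear of $Z$ meets every cycle of $R$. Then $R$ is 2-connected.*

**Proof.** Let $D$ be a cycle of $R$. If $R$ is not 2-connected, then for some node $w$ the graph $R-w$ has a component $U$ disjoint from $D$. The neighbors of $U$ lie in $Z\cup\{w\}$ and separate $U$ from $D-w$. So at least two of them are in $Z$, and $U$ contains an ear missing $D$. □

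**Lemma 2.9.** *Let $G\ne K_{3,3}$ be 3-connected, with no $K_4$-configuration and no nontrivial 3-edge cut. If $Z$ is solid and $G-Z$ contains a cycle, then some heavy pair is disjoint from $Z$.*

**Proof.** Add ears to $Z$ as long as $G-Z$ still contains a cycle. Then Lemma 2.8 applies. Let $z$ be the shrunk node of $G/Z$. This graph is 3-connected: deleting $z$ and another node leaves it connected by Lemma 2.8, and deleting two other nodes leaves it connected because $G$ is 3-connected.

Suppose that $G/Z$ has two disjoint cycles. If $z$ is on neither, Menger's theorem gives three paths from $z$ to their union, disjoint except at $z$. Two of these end on the same cycle. So we may assume that one of the two cycles contains $z$. But then it yields an ear missing the other, a contradiction.

Thus Lemma 2.7 applies to $G/Z$. If $z$ has degree three, then $|Z|=1$, because 3-edge cuts are trivial. Hence $G/Z\ne K_{3,3}$, and all nodes of degree three in $G/Z$ are nodes of $G$. Among the three nodes given by Lemma 2.7, two are different from $z$. They form the required pair. □

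### 2.2. Proof of Theorem 2.2

Necessity is Lemma 2.1. For sufficiency, let $G$ be a 3-edge connected graph that has no $K_4$-configuration and is not perfect, with $|V|+|E|$ minimum. By Lemma 2.5, every proper reduction of $G$ is perfect. Lemma 2.6 then gives the following.

**Claim 1.** *Every 3-edge cut of $G$ is trivial, and $G$ has no decomposition as in Lemma 2.6(ii).*

**Claim 2.** *For every fractional extreme point $x$ of $P(G)$, the edges of value 1 form a forest.*

**Proof of Claim 2.** Otherwise let $Z$ be the node set of a cycle, or of two parallel edges, of value 1. No tight cut splitting $Z$ contains a fractional edge. So the fractional entries of $x$ lie outside $\gamma(Z)$ and are determined by tight cuts of $G/Z$. The restriction of $x$ is then a fractional extreme point of $P(G/Z)$, a contradiction. □

Take $x$ as in Theorem 2.3. By Claim 2, only contractions at nodes of degree two can occur, and undoing one of them subdivides an edge of value 1. Hence $G$ has an odd cycle $C$ such that

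$$x(e)=\tfrac12\ \text{ on } E(C),\qquad x(e)\in\{0,1\}\ \text{ elsewhere},\qquad x(\delta(v))=2\ \text{ for } v\in V(C). \tag{2.2}$$

Every feasible point satisfying (2.2) is extreme, since $C$ is odd. We may therefore assume that $x=1$ on all edges of $T=G-V(C)$. By Claim 2, the edges of value 1 form a forest $F$ containing $T$. The leaves of $F$ are exactly the nodes of $C$.

**Claim 3.** *$G$ is simple and 3-connected, and $C$ has at least five nodes.*

**Proof of Claim 3.** Let $f,g$ be parallel edges with ends $u,v$. They do not both have value 1, nor both value $\frac12$. The values 1 and $\frac12$ would give $x(\delta(\{u,v\}))=1$. So we may assume $x(f)=0$. Then $G-f$ is not perfect and has no $K_4$-configuration. By minimality, $f$ lies in a 3-edge cut, which by Claim 1 is, say, $\delta(u)$. Now $X=\{u,v\}$ and $Y=V-u$ contradict Claim 1. Thus $G$ is simple.

By Claim 1, $G$ has no cut node. Suppose that $G-\{u,v\}$ is disconnected.

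Assume first that $C$ meets two of its components $U,U'$. Then $u,v\in V(C)$, and each of them has one edge of $C$ to $U$ and one to $U'$. Both $\delta(U)$ and $\delta(U')$ must contain an edge of $F$. So, say, the edge of $F$ at $u$ enters $U$ and the one at $v$ enters $U'$. Then $x(\delta(U\cup\{u\}))=1$, which is impossible.

Hence some component $U$ misses $C$, and $G(U)$ is a tree. As $G$ is simple with minimum degree at least three, $|U|\ge2$ and every leaf of $G(U)$ is adjacent to both $u$ and $v$. Since $T$ is a forest, $u,v\in V(C)$. Since $x(\delta(U))\ge2$, the edges of $F$ at $u$ and $v$ both enter $U$. No node of $U$ is a leaf of $F$, so $G(U)$ is a path and these two edges are attached at its two ends. Then $Z=U\cup\{u\}$ is solid, and the restriction of $x$ to $G/Z$ satisfies (2.2). This contradicts the perfection of $G/Z$.

Finally, if $C$ were a triangle, the support of $x$ would be a $K_4$-configuration whose classes $V_1,V_2,V_3$ are the nodes of $C$. □

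**Claim 4.** *Every heavy pair has exactly one node on $C$.*

**Proof of Claim 4.** Let $a,a'$ have common neighbors $b_1,\dots,b_4$ of degree three. If $a,a'\notin V(C)$, then no $b_j$ is on $C$, and $T$ contains a cycle.

Suppose that $a,a'\in V(C)$. We have $x(ab_j)+x(a'b_j)\ge1$ for each $j$, while $x(\delta(a))+x(\delta(a'))=4$. So these four inequalities are equations, and every edge of positive value at $a$ goes to some $b_j$. The two edges of $C$ at $a$ therefore continue directly to $a'$. Thus $C$ has length four, a contradiction. □

Call the node of a heavy pair that lies in $T$ a *hub*, and the other node a *partner* of that hub. If a node of degree three on $C$ is adjacent to both, then it is next to the partner on $C$. We also note that

$$\text{two nodes of } C \text{ have at most two common neighbors of degree three in } T. \tag{2.3}$$

Indeed, each such neighbor has an edge of $F$ to one of the two nodes.

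**Claim 5.** *There is a set $Z$, obtained from the node set of a subpath $J$ of $C$ by successively adding ears, such that $Z$ meets every heavy pair and $G-Z$ contains a cycle.*

**Proof of Claim 5.** An *arc* is a path with both ends on $C$ and with no edge or inner node on $C$. We also regard a cycle meeting $C$ in exactly one node as an arc, having that node as both ends.

Given $Z$, a hub is *active* if it lies outside $Z$ and has a partner outside $Z$. An arc is *clean* if it misses $Z$ and contains no active hub. Call $Z$ *admissible* if it has a clean arc and is obtained from the node set of a subpath $J$ of $C$ by successively adding ears disjoint from $C$.

There is an arc containing no hub. If $G$ has no hub, take a path of $F$ between two leaves. Otherwise root a component of $T$ containing a hub, and take a deepest hub $h$, with a partner $a$. Of their common neighbors of degree three, at most two lie on $C$ and at most one is the parent of $h$. So one is a child of $h$. By (1.3), the subtree below and including that child has at least two edges to $C$, and these give the arc. As $C$ has at least five nodes, some subpath of $C$ with two nodes misses this arc. Its node set is admissible.

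Choose an admissible $Z$ with $|V(J)|$ maximum and, subject to this, $|Z|$ maximum. Then $|V(J)|\ge2$. Let $I$ be the path $C-V(J)$, with ends $p,q$, possibly equal. Enlarging $Z$ creates no active hub. Hence:

- **(M1)** Every clean arc has ends $p$ and $q$. Otherwise $p$ or $q$ could be added to $J$.
- **(M2)** Every ear of $Z$ disjoint from $C$ meets every clean arc.

Let $A$ be a clean arc with as few inner nodes as possible, and let $A^\circ$ be its set of inner nodes. The graph $A\cup I$ is a cycle of $G-Z$. It remains to prove that no hub is active.

Suppose otherwise, and let $X$ be a component of $T-(Z\cup A^\circ)$ containing an active hub. It has at most one edge to $Z$, by (M2), and at most one edge to $A^\circ$, since $T$ is a forest. Root $X$ at the end of its edge to $Z$ if there is one, and arbitrarily otherwise. Let $h$ be a deepest active hub of $X$. Let $a\in V(I)$ be any partner of $h$ outside $Z$, and let $B$ be the set of their common neighbors of degree three, so that $|B|\ge4$.

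The node $h$ has at most one neighbor that is its parent or lies in $Z$. Call it the *upper* node. Every other node of $B$ is of one of the following kinds:

- a neighbor of $a$ along $I$;
- a node of $A^\circ$ (there is at most one, and then $a$ is an end of $A$);
- a child of $h$.

For a child $b\in B$, let $Y_b$ be the subtree of $X$ rooted at $b$. It contains no active hub. Its outgoing edges other than $bh$ go to $I$ or to $A^\circ$.

*(a) The node $a$ is an end of $I$.* Otherwise $B$ misses $A^\circ$, so it contains a child $b$. By (1.3), $Y_b$ has an outgoing edge besides $bh$ and $ba$. Following this edge, and continuing along $A$ if necessary, gives a clean arc with end $a$. This contradicts (M1).

By symmetry, assume $a=p$.

*(b) We have $p\ne q$.* Otherwise $B$ misses $I$. For each child $b\in B$, 3-connectivity gives $Y_b$ a neighbor other than $h$ and $p$, and this neighbor lies in $A^\circ$. Since $X$ has at most one edge to $A^\circ$, the set $B$ has at most one node besides the upper node. This contradicts $|B|\ge4$.

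*(c) The set $B$ contains the upper node, and two other nodes $b_1,b_2$ of $T$ that are adjacent to $q$.* At most one node of $B$ lies on $I$, so $B$ contains a child. Let $b\in B$ be any child. An edge from $Y_b$ to $A^\circ$ would give a clean arc with both ends $p$. So by (M1), every outgoing edge of $Y_b$ other than $bh$ and $bp$ goes to $q$. There is at most one such edge, since two would give a clean arc with both ends $q$. By (1.3), $Y_b=\{b\}$ and $b$ is adjacent to $q$.

Now $pbq$ is a clean arc, so $|A^\circ|\le1$. Thus a node of $B\cap A^\circ$ is also adjacent to $q$. Hence all nodes of $B$, except possibly the upper node and one node of $I$, lie in $T$ and are adjacent to both $p$ and $q$. By (2.3) there are at most two of these. Since $|B|\ge4$, statement (c) follows.

By the choice of $J$, the arc $qb_1hb_2q$ is not clean for $Z\cup\{p\}$. The nodes $b_1,b_2$ have degree three and so are not hubs. Therefore $h$ has a partner outside $Z\cup\{p\}$, and by (a) this partner is $q$.

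Applying (c) to both partners shows that the upper node has degree three and is adjacent to $h$, $p$ and $q$. It is not in $T$, by (2.3). So it lies on $J$ and is next to both $p$ and $q$ on $C$. This contradicts $|V(J)|\ge2$. □

Take $Z$ from Claim 5 and add further ears, now unrestricted, as long as $R=G-Z$ contains a cycle. Then $R$ contains no heavy pair of $G$, and every ear meets every cycle of $R$. By Lemma 2.8, $R$ is 2-connected.

The graph $G(Z)$ is connected, and by construction all its bridges lie on $J$. Shrinking the maximal solid subsets of $Z$ therefore turns $G(Z)$ into a path $\Pi=u_1\cdots u_m$ whose edges are edges of $C$. Let $G'$ be the resulting reduction of $G$. Its nodes are those of $R$ and those of $\Pi$.

The graph $G'$ has no $K_4$-configuration and no nontrivial 3-edge cut. By Claim 1, its nodes of degree three are nodes of $G$. In particular $G'\ne K_{3,3}$, because $G$ contains an odd cycle.

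**Claim 6.** *$G'$ is 3-connected.*

**Proof of Claim 6.** Deleting two nodes of $R$ leaves $G'$ connected, by Claim 3. So does deleting two nodes of $\Pi$, since every node of $\Pi$ has a neighbor in $R$.

Suppose that deleting $u\in V(\Pi)$ and $w\in V(R)$ disconnects $G'$. As $R-w$ is connected, some component of $\Pi-u$ has no neighbor in $R-w$. Let $W\subseteq Z$ be the corresponding node set of $G$. The cut $\delta(W)$ consists of one edge of $\Pi$ and of edges to $w$. The cycle $C$ crosses this cut an even number of times, so exactly one edge of $C$ joins $W$ to $w$. Since $x(\delta(W))\ge2$, the edge of $F$ at $w$ enters $W$. Then $x(\delta(W\cup\{w\}))=1$, a contradiction. □

Thus Lemma 2.9 applies to $G'$.

**Claim 7.** *$R$ is a cycle. Every heavy pair of $G'$ has the form $\{w,u_i\}$ with $w\in V(R)$ and $1<i<m$. Its common neighbors of degree three are $u_{i-1}$, $u_{i+1}$ and the two neighbors of $w$ in $R$.*

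**Proof of Claim 7.** A heavy pair of $G'$ inside $R$ would be heavy in $G$, so there is none. A node of $R$ of degree three has at most one edge to $\Pi$, because $R$ is 2-connected. So there is no heavy pair inside $\Pi$ either.

Let $\{w,u\}$ be heavy, with $w$ in $R$ and $u$ in $\Pi$. At most two of its common neighbors lie in $\Pi$. So two of degree three, say $b$ and $b'$, lie in $R$, where they have degree two. The path $bwb'$ is an ear of $Z$, and a cycle of $R$ through $b$ or $b'$ passes through $w$. Hence $w$ lies on every cycle of $R$.

By Lemma 2.9 applied to single nodes, no node of $G'$ meets all heavy pairs. The heavy pairs are the edges of a bipartite graph, so there are two disjoint ones, $\{w,u\}$ and $\{w',u'\}$. Every cycle of $R$ contains both $w$ and $w'$. As $R$ is 2-connected, it is a union of internally disjoint paths from $w$ to $w'$.

Suppose that there are at least three such paths. The interior of each is then missed by a cycle, so it has at most one edge to $Z$. By (1.3), it has at most one node. Thus every node of $R-\{w,w'\}$ is adjacent to both $w$ and $w'$. Two of these nodes have degree three and are adjacent to $u$, and two others have degree three and are adjacent to $u'$. So $\{w,w'\}$ is heavy, a contradiction.

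Hence $R$ is a cycle. The last assertion follows by counting the possible common neighbors. □

Choose heavy pairs $\{w,u_i\}$ and $\{w',u_k\}$ of $G'$ with $i$ minimum and $k$ maximum. Since no node meets all heavy pairs, $i<k$.

By Claim 6, some $u_j$ with $j<i$ has a neighbor $t\ne w$ in $R$. The two neighbors of $w$ in $R$ have degree three and are adjacent to $u_i$, so neither is $t$. Thus $R-\{w,t\}$ consists of two nonempty paths $Q_1,Q_2$, each containing a neighbor of $u_i$.

One of the two neighbors of $w'$ in $R$ is different from $t$. Call it $y$. It is adjacent to $u_k$, and $y\ne w$ because $y$ has degree three. Say that $y$ lies on $Q_1$.

The path $u_i\cdots u_k$ and a subpath of $Q_1$ now form a cycle. Its node set is solid and meets every heavy pair of $G'$. It is disjoint from the cycle formed by $w$, the path $u_{i-1}\cdots u_j$, the node $t$ and the path $Q_2$. This contradicts Lemma 2.9 and completes the proof of Theorem 2.2. □

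## 3. Perfectly 2-edge connected graphs

### 3.1. Basic consequences

We first observe that for 3-edge connected graphs the cut relaxation is either exact or far from exact.

**Corollary 3.1.** *If $G$ is 3-edge connected and not perfect, then $P(G)$ has an extreme point with exactly three fractional entries. Moreover, for some nonnegative weights the minimum over $P(G)$ is at most $\frac32$, while the minimum over $\mathrm{TECP}(G)$ is at least 2.*

**Proof.** Take a $K_4$-configuration. Give weight 1 to its three fractional edges, weight 0 to the other edges of $H$, and weight 2 to the edges outside $H$. Its point has weight $\frac32$. A 2-edge connected spanning subgraph uses an edge outside $H$ or at least two of the three fractional edges. □

**Theorem 3.2.** *Let $G$ be 3-edge connected and perfect, but not series-parallel. Then $G$ has a $K_{3,3}$ minor and at least four 3-edge cuts. Consequently, a 4-edge connected graph, or a planar 3-edge connected graph, is perfect if and only if it is series-parallel.*

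**Proof.** Among the reductions of $G$ containing a subdivision $M$ of $K_4$, let $G'$ have the fewest nodes.

Suppose that a set $X$ of at most two nodes disconnects $G'$. Some component $U$ of $G'-X$ contains no branch node of $M$. So $M$ meets $U$ at most in the interior of one subpath joining two nodes of $X$. Since $|\delta(U)|\ge3$, either $G'(U)$ is not a tree or some node of $X$ has two edges to $U$. In both cases $U\cup X$ contains a solid set with at least two nodes, at most one of which is in $X$. Shrinking it leaves a subdivision of $K_4$, after rerouting that subpath if necessary. This contradicts the choice of $G'$. So $G'$ is 3-connected.

If $G'$ had two disjoint cycles, they would be joined by three disjoint paths, and shrinking one of the cycles would again leave a subdivision of $K_4$. Thus Lemma 2.7 applies to $G'$. Each of its outcomes gives a $K_{3,3}$ subgraph and at least four nodes of degree three. The latter give four 3-edge cuts of $G$. □

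The *3-join* of two disjoint cubic graphs is formed by deleting a node from each and joining the two triples of former neighbors by a matching.

**Theorem 3.3.** *A simple 3-connected cubic graph is perfect if and only if it can be built from copies of $K_{3,3}$ by 3-joins.*

**Proof.** The graph $K_{3,3}$ has no triangle, and its solid sets with more than one node have at least four nodes. So it has no $K_4$-configuration and is perfect. By Lemma 2.6(i), 3-joins preserve perfection.

Conversely, let $G$ be perfect. If $G$ has a nontrivial 3-edge cut, it is the 3-join of two smaller simple 3-connected cubic graphs. These are perfect by Lemma 2.6(i), and we use induction. Otherwise $G=K_{3,3}$ by Lemma 2.9, since a cubic graph has no heavy pair. □

### 3.2. Large classes and recognition

The following lemma is a means of destroying $K_4$-configurations.

**Lemma 3.4.** *In a graph with a $K_4$-configuration, three nodes lying in three different classes have at most four common neighbors of degree three.*

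**Proof.** Let $x$ be the point of the configuration. We may assume that $a_1\in V_1$, $a_2\in V_2$, and $a_3$ lies in another class. Let $b$ be a common neighbor of degree three. Any two edges at $b$ have total value at least 1.

If $b\in V_1$, then $ba_2,ba_3\in\delta(V_1)$, and the case $b\in V_2$ is symmetric. Otherwise $ba_1\in\delta(V_1)$ and $ba_2\in\delta(V_2)$. So each such $b$ contributes at least 1 to $x(\delta(V_1))+x(\delta(V_2))=4$, and different nodes $b$ use different edges. □

To *reinforce* a triple of nodes means to add five new nodes, each adjacent to exactly the nodes of that triple.

**Theorem 3.5.** *Every graph is an induced subgraph of a 3-connected perfect graph.*

**Proof.** We may assume that the node set $A$ of the given graph has at least three elements. Reinforce every triple of $A$. The resulting graph is 3-connected.

Suppose that it has a $K_4$-configuration. The classes are connected and pairwise adjacent. A class missing $A$ is therefore a single new node, whose neighbors lie in the other three classes. So in all cases $A$ meets at least three classes, contrary to Lemma 3.4. By Theorem 2.2, the graph is perfect. □

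For graphs with nodes of degree two, the hardness of recognizing perfection can be read off from (2.1) and the result of Ding, Feng and Zang [6] on the integrality of edge cover systems. That construction depends on 2-edge cuts. We show that the problem remains hard without them. Recall that a *split graph* is a graph whose nodes can be partitioned into a clique and a stable set.

**Theorem 3.6.** *Deciding whether $\mathrm{TECP}(G)=P(G)$ is coNP-complete for simple 3-connected split graphs $G$.*

**Proof.** By Theorem 2.2, a $K_4$-configuration is a certificate for every negative answer.

For hardness we use the no-rainbow problem, which Zhuk [14] proved NP-complete. Its input is a set $A$, with $|A|\ge3$, and a family $\mathcal T$ of triples of $A$. It asks for a partition of $A$ into three nonempty parts such that no triple of $\mathcal T$ meets all three parts.

A given two-element set $S$ is a part of some solution if and only if the graph on $A-S$ with edges $\{\tau-S:\tau\in\mathcal T,\ |\tau\cap S|=1\}$ is disconnected. We test all such $S$. If one succeeds, we output the nonperfect graph $K_4$.

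Otherwise, let $G$ be obtained from the complete graph on $A\cup\{s\}$, where $s$ is a new node, by reinforcing every triple of $\mathcal T$. This is a simple 3-connected split graph. We show that it has a $K_4$-configuration if and only if the instance has a solution.

Let $A_1,A_2,A_3$ be a solution. Each $A_i$ is solid, since it is a clique and $|A_i|\ne2$. Each reinforcing node has at least two neighbors in one $A_i$, and adding it to that part keeps the part solid. Shrinking the three enlarged parts leaves, together with $s$, four pairwise adjacent nodes. By Lemma 2.5, $G$ has a $K_4$-configuration.

Conversely, suppose that $G$ has a $K_4$-configuration. A class missing $A\cup\{s\}$ is a single reinforcing node, whose neighbors lie in the other three classes. If there is no such class, at most one class misses $A$. In either case $A$ meets at least three classes. By Lemma 3.4, no triple of $\mathcal T$ meets three classes. The partition induced on $A$, with two parts merged if there are four, is a solution. □
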